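\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\diag}{\mathrm{diag}}

\title{Near-Linear Time Random Fourier Features by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Fastfood map of Le, Sarl\'os and Smola produces $m$ random features for the Gaussian kernel on $\R^d$ in time $O((d+m)\log d)$. Mahabadi, Silwal and Wagner recently used the Brascamp--Lieb inequality to prove that these features concentrate almost as well as independent ones, however far apart the inputs are. We give a short, self-contained proof of their theorem, for the same map and with the same constants. The estimator is a sum of cosines with frequencies of equal length, hence an eigenfunction of the Laplacian. For such a function, one integration by parts bounds the moment generating function. The resulting tail bound also improves for nearby inputs.
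\end{abstract}

\section{Introduction}

A random feature map for the Gaussian kernel $\kk(x,y)=\exp(-\norm{x-y}_2^2/2)$ is a random embedding $F$ of $\R^d$ into a finite-dimensional space under which $F(x)^TF(y)$ estimates $\kk(x,y)$. It turns kernel computations into linear algebra on explicit vectors. The random Fourier features (RFF) of Rahimi and Recht \cite{RR07} use $m$ independent Gaussian frequencies. Independence gives subgaussian error, but embedding one point takes a dense matrix-vector product, which costs $O(md)$.

Fastfood \cite{LSS13} lowers the cost to $O((d+m)\log d)$ by building the frequencies from Hadamard and diagonal matrices. The frequencies are then dependent, and the original tail bound degrades as $\norm{x-y}_2$ grows. Mahabadi, Silwal and Wagner \cite{MSW26} removed this loss. They handle the dependence with the Brascamp--Lieb inequality \cite{BL76}, which they use as a black box.

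\paragraph{Our results.}
We prove the main theorem of \cite{MSW26} using only calculus and Markov's inequality. The dependence is handled by differentiating one explicit function of one real variable (Lemma~\ref{lmm:cosines}). This replaces the Brascamp--Lieb inequality, Hoeffding's lemma for the individual features, and the separate argument for $m>d$. It also yields an extra factor $1-\kk(x,y)^2$, which is at most $\min\{1,\norm{x-y}_2^2\}$. Thus one bound covers both earlier ones; see Table~\ref{tbl:main}.

\paragraph{Scope.}
Since the map is unchanged, the applications in \cite{MSW26} to Gaussian kernel density estimation, with and without differential privacy, follow from the theorem as they do there. That paper also treats general radial kernels and proves a lower bound. We do not reprove those two results.

\subsection{Formal statement of results}

\begin{table}[t]
\caption{Three analyses of Fastfood. The last column is a number of features that suffices for error $\varepsilon$ with high probability on a pair at distance $r$, up to logarithmic factors.}
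\label{tbl:main}
\begin{center}
\begin{tabular}{lll}
\toprule
\textsc{Reference} & \textsc{Tool for the dependence} & \textsc{Features}\\
\midrule
\cite{LSS13} & Concentration of Lipschitz functions & $r^2/\varepsilon^2$\\
\cite{MSW26} & Brascamp--Lieb inequality & $1/\varepsilon^2$\\
\midrule
This note & Integration by parts & $(1-e^{-r^2})/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Apart from its last sentence, the following is \cite[Theorem 1.1]{MSW26}.

\begin{theorem}\label{thm:main}
For all integers $d,m\geq1$, one can sample in time $O(d+m)$ a map $F:\R^d\to\R^{2m}$ with evaluation time $O((d+m)\log d)$ and the following guarantees. For all $x,y\in\R^d$, $t>0$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:mean}
  \E[F(x)^TF(y)]=\kk(x,y)
\end{equation}
and
\begin{equation}\label{eq:tail}
  \Pr\left[|F(x)^TF(y)-\kk(x,y)|\geq t\right]\leq\eta+2\exp\left(-\frac{mt^2}{4\log(2d/\eta)}\right).
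\end{equation}
If $x\neq y$, the constant $4$ may be replaced by $4(1-\kk(x,y)^2)$.
\end{theorem}

Logarithms are natural, and in running times $\log d$ is read as $1$ when $d=1$. As usual, real arithmetic, elementary functions, and drawing a random sign or a scalar Gaussian have unit cost.

\subsection{Techniques}

Fix two points at distance $r$ and condition on the random signs in Fastfood. As in \cite{LSS13,MSW26}, the estimator then has the form $\frac1mS(rg)$, where $g$ is a standard Gaussian vector and
\[
  S(u)=\sum_{i=1}^m\cos(w_i^Tu)
\]
for some unit vectors $w_i$. For most choices of the signs, $\norm{\nabla S}_2^2\leq K$ everywhere, with $K=O(m\log d)$. The gradient bound alone makes $S(rg)$ subgaussian with variance parameter $Kr^2$. This is the source of the loss in \cite{LSS13}.

We use one more property of $S$: because the $w_i$ are unit vectors, its Laplacian is $\Delta S=-S$. To see why this helps, think of $rg$ as a sum of many small independent increments. Averaging over Gaussian noise of variance $\tau$ multiplies $S$ by $e^{-\tau/2}$. So the effect of an increment on the conditional mean is damped by $e^{-\tau/2}$, where $\tau$ is the variance still to come. The variance parameter should therefore be $K\int_0^{r^2}e^{-\tau}\,d\tau=K(1-e^{-r^2})$.

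The proof does not need this random process. We differentiate $\E[\exp(\lambda_sS(sg))]$ in the scale $s$, with $\lambda_s$ chosen to grow exactly as fast as the mean of $S(sg)$ decays. The two terms linear in $\lambda_s$ cancel, and only the gradient term remains.

\subsection{Related work}

The closest work is \cite{MSW26}, to which the theorem is due. The map comes from \cite{LSS13}, and we use the simplified form analyzed in \cite{MSW26}. The reduction to a sum of cosines follows these two papers, and the flattening lemma is due to Ailon and Chazelle \cite{AC09}. Our contribution is the treatment of that sum. Other fast approximations of the Gaussian kernel appear in \cite{CN22,BLMST24,Wag26}.

The interpolation we use is an instance of a classical method. It is the calculus form of the Brownian martingale proof of Gaussian concentration, due to Cirel'son, Ibragimov and Sudakov \cite{CIS76} and to Maurey (see \cite{Pis86}). It is also known that such arguments improve when gradients decay along the semigroup; see, for example, \cite{Pep17}. Meckes \cite{Mec09} controlled the distribution of a Laplace eigenfunction on a compact manifold through its gradient.

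The Brascamp--Lieb inequality itself has heat flow proofs \cite{CLL04,BH09}. They evolve a family of arbitrary functions and control a product of their powers. We neither use nor prove such a product inequality. Here the flow acts on the single function $S$, which it only multiplies by a scalar.

\section{Random Fourier features: technical background}\label{sec:rff}

Following \cite{RR07}, a matrix $V$ with $m$ rows defines the feature map
\begin{equation}\label{eq:features}
  F(x)=\frac1{\sqrt m}\bigl(\sin(Vx),\,\cos(Vx)\bigr)\in\R^{2m},
\end{equation}
where $\sin$ and $\cos$ act on each coordinate. The formula for the cosine of a difference gives
\begin{equation}\label{eq:ip}
  F(x)^TF(y)=\frac1m\sum_{i=1}^m\cos\bigl((Vz)_i\bigr),\qquad z=x-y.
\end{equation}
A variable $X\sim N(0,r^2)$ has $\E[\cos X]=e^{-r^2/2}$. Hence \eqref{eq:mean} holds whenever each coordinate of $Vz$ has law $N(0,\norm z_2^2)$. Dependence between the coordinates matters only for the tail bound.

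\section{Fast random features for the Gaussian kernel (Theorem~\ref{thm:main})}

Let $n$ be the power of $2$ with $d\leq n<2d$, and view $\R^d$ inside $\R^n$ by appending zeros. Let $H$ be the $n\times n$ Walsh--Hadamard matrix, scaled to be orthogonal, so that its entries are $\pm1/\sqrt n$. Put $q=\lceil m/n\rceil$. Independently draw a diagonal matrix $B$ of iid uniform signs and vectors $g_1,\ldots,g_q\sim N(0,I_n)$. Stack the matrices
\[
  \sqrt n\,H\,\diag(g_j)\,HB,\qquad j=1,\ldots,q,
\]
vertically, let $V$ consist of the first $m$ rows, and define $F$ by \eqref{eq:features}.

Sampling $F$ takes $(q+1)n=O(d+m)$ scalar draws. Evaluating it takes $q+1$ fast Hadamard transforms, each of cost $O(n\log n)$, and $O(d+m)$ further operations. This gives the stated running times.

\subsection{Preliminaries}

We record three standard facts with their proofs. We write $\opnorm{\cdot}$ for the spectral norm and $\Delta=\sum_j\partial_j^2$ for the Laplacian.

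\begin{lemma}[Chernoff bound]\label{lmm:chernoff}
Let $\sigma>0$, and suppose $\E[e^{\lambda X}]\leq e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. Then $\Pr[|X|\geq a]\leq2e^{-a^2/(2\sigma^2)}$ for all $a>0$.
\end{lemma}
\begin{proof}
Apply Markov's inequality to $e^{\lambda X}$ with $\lambda=\pm a/\sigma^2$.
\end{proof}

\begin{lemma}[flattening \cite{AC09}]\label{lmm:flat}
Let $\theta\in\R^n$ be a unit vector and $v=\sqrt n\,HB\theta$. Then $\Pr[\norm v_\infty^2>a]\leq2ne^{-a/2}$ for all $a>0$.
\end{lemma}
\begin{proof}
Each $v_i$ is a sum $\sum_j\pm\theta_j$ with independent uniform signs, so $\E[e^{\lambda v_i}]=\prod_j\cosh(\lambda\theta_j)\leq e^{\lambda^2/2}$. Apply Lemma~\ref{lmm:chernoff} and a union bound over $i$.
\end{proof}

\begin{lemma}[Gaussian integration by parts]\label{lmm:ibp}
Let $g\sim N(0,I_p)$ and $s\in\R$. If $f:\R^p\to\R$ is smooth with bounded first and second derivatives, then $\E[g^T(\nabla f)(sg)]=s\,\E[(\Delta f)(sg)]$.
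\end{lemma}
\begin{proof}
The density $\gamma$ of $g$ satisfies $u_j\gamma(u)=-\partial_j\gamma(u)$. Hence
$\int u_j(\partial_jf)(su)\gamma(u)\,du=s\int(\partial_j^2f)(su)\gamma(u)\,du$. Sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The main step is a bound for sums of cosines of correlated Gaussians.

\begin{lemma}\label{lmm:cosines}
Let $W\in\R^{m\times p}$ have unit rows $w_1^T,\ldots,w_m^T$, let $S(u)=\sum_{i=1}^m\cos(w_i^Tu)$, and let $g\sim N(0,I_p)$. Then for all $r\geq0$ and $\lambda\in\R$,
\[
  \log\E\left[\exp\left(\lambda\bigl(S(rg)-me^{-r^2/2}\bigr)\right)\right]\leq\frac{\lambda^2}{2}\,m\opnorm W^2\,(1-e^{-r^2}).
\]
\end{lemma}

\begin{proof}
Put $K=m\opnorm W^2$. The rows of $W$ have unit length and $\nabla S(u)=-W^T\sin(Wu)$, so
\begin{equation}\label{eq:two}
  \Delta S=-S\qquad\text{and}\qquad\norm{\nabla S}_2^2\leq K.
\end{equation}
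For $s\in[0,r]$ define
\[
  \lambda_s=\lambda e^{(s^2-r^2)/2}\qquad\text{and}\qquad\Phi(s)=\E\left[e^{\lambda_sS(sg)}\right],
\]
and note that $\frac{d}{ds}\lambda_s=s\lambda_s$. Since $S$ and its derivatives are bounded, we may differentiate under the expectation and apply Lemma~\ref{lmm:ibp} to $f=e^{\lambda_sS}$. With $S$, $\nabla S$ and $\Delta S$ evaluated at $sg$,
\begin{align*}
  \Phi'(s)&=\E\left[\left(s\lambda_sS+\lambda_s\,g^T\nabla S\right)e^{\lambda_sS}\right]\\
  &=s\,\E\left[\left(\lambda_sS+\lambda_s\Delta S+\lambda_s^2\norm{\nabla S}_2^2\right)e^{\lambda_sS}\right]&&\text{by Lemma~\ref{lmm:ibp}}\\
  &\leq Ks\lambda_s^2\,\Phi(s)&&\text{by \eqref{eq:two}.}
\end{align*}
Dividing by $\Phi(s)>0$ and integrating,
\[
  \log\frac{\Phi(r)}{\Phi(0)}\leq K\lambda^2\int_0^rse^{s^2-r^2}\,ds=\frac{\lambda^2}{2}K(1-e^{-r^2}).
\]
This is the claim, because $\Phi(r)=\E[e^{\lambda S(rg)}]$ and $\Phi(0)=\exp(\lambda me^{-r^2/2})$.
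\end{proof}

Now fix $x,y\in\R^d$, and let $z=x-y$ and $r=\norm z_2$, so that $\kk(x,y)=e^{-r^2/2}$. If $r=0$, the estimator is exact by \eqref{eq:ip}. Assume $r>0$, condition on $B$, and set
\[
  v=\sqrt n\,HBz/r\qquad\text{and}\qquad L=\norm v_\infty^2.
\]
The $j$th block of the stack maps $z$ to $rH\diag(g_j)v=rH\diag(v)g_j$. Therefore
\[
  Vz=rWg,
\]
where $g=(g_1,\ldots,g_q)\sim N(0,I_{qn})$ and $W$ consists of the first $m$ rows of the block diagonal matrix with $q$ blocks $H\diag(v)$. Each row of $W$ has squared length $\norm v_2^2/n=1$, and $\opnorm W^2\leq\opnorm{H\diag(v)}^2=L$.

In particular, each coordinate of $Vz$ has law $N(0,r^2)$, which proves \eqref{eq:mean} as explained in Section~\ref{sec:rff}. Moreover, $F(x)^TF(y)=\frac1mS(rg)$ by \eqref{eq:ip}. Lemmas~\ref{lmm:cosines} and~\ref{lmm:chernoff} thus give
\begin{equation}\label{eq:cond}
  \Pr\left[|F(x)^TF(y)-\kk(x,y)|\geq t\;\middle|\;B\right]\leq2e^{-A/L},\qquad\text{where }A=\frac{mt^2}{2(1-e^{-r^2})}.
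\end{equation}
Let $L_0=2\log(2d/\eta)$. It remains to show that
\begin{equation}\label{eq:avg}
  \E\left[2e^{-A/L}\cdot\mathbf 1\{2e^{-A/L}\leq 1\}+\mathbf 1\{2e^{-A/L}>1\}\right]
  =\E\left[\min\{1,2e^{-A/L}\}\right]\leq\eta+2e^{-A/L_0}.
\end{equation}
Indeed, averaging \eqref{eq:cond} over $B$ then gives \eqref{eq:tail} with the constant $4(1-e^{-r^2})=4(1-\kk(x,y)^2)\leq4$.

If $d$ is a power of $2$, then $n=d$, and Lemma~\ref{lmm:flat} gives $\Pr[L>L_0]\leq\eta$. On the complementary event, $2e^{-A/L}\leq2e^{-A/L_0}$. This proves \eqref{eq:avg}, and hence the theorem, for such $d$.

\subsection{Dimensions that are not powers of $2$}

For other $d$, the argument above already proves \eqref{eq:tail} with the padded dimension $n$ inside the logarithm. This is also what the reduction by padding in \cite{MSW26} gives. To keep $d$ itself, we integrate the tail of $L$.

Here $d\geq3$, so $L_0>2\log6>3$. The function $h(a)=2e^{-A/a}$ is increasing on $(0,\infty)$. Since $\xi e^{-\xi}\leq1/e$ for all $\xi$, for $a\geq L_0$ we have $h'(a)=\frac2a\cdot\frac Aae^{-A/a}\leq\frac2{3e}<\frac14$. By Lemma~\ref{lmm:flat},
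\[
  \E[h(L)]\leq h(L_0)+\frac14\int_{L_0}^\infty\Pr[L>a]\,da\leq h(L_0)+ne^{-L_0/2}=h(L_0)+\frac{n}{2d}\,\eta.
\]
As $n<2d$, this implies \eqref{eq:avg}. Theorem~\ref{thm:main} now holds for all $d$ and $m$. \qed

\section*{AI use statement}

This note and its proof were produced by an AI model.

\end{document}
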